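# On Strong Mixing and Almost Sure Invariance Principles for Small-Gain Adaptive Algorithms with Independent, Finitely Valued Data

Claude

*Autonomous unpublished manuscript*

A stable recursion with discrete input has long been the standard example of a process that is not strongly mixing. We study the stationary solution of the adaptive filtering algorithm

$$h_{k+1}=h_k+\varepsilon(b_k-A_kh_k) \tag{1}$$

when the pairs $(A_k,b_k)$ are i.i.d. with finitely many values, $A_k$ is symmetric with positive definite mean, and the noise at the equilibrium has nonsingular covariance. We prove that, for every sufficiently small gain $\varepsilon$, this solution is strongly mixing if and only if the values of $A_k$ have no common eigenvector. Mixing is then exponentially fast. The same condition is necessary and sufficient for every bounded Borel function $g$ to satisfy an almost sure invariance principle

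$$\Big|\sum_{k\le t}\big(g(h_k)-Eg(h_k)\big)-X_t\Big|=O(t^{1/2-\eta}) \tag{2}$$

with a Brownian motion $X$ and some $\eta>0$. Sufficiency follows from a spectral gap theorem for smooth nonlinear algorithms with small gain, i.i.d. finitely valued data, strongly monotone mean field and nondegenerate noise, under a Lie bracket condition. No arithmetic assumption is made on the gain or the data.

**KEY WORDS:** Strong mixing; almost sure invariance principles; stochastic approximation; discrete data; spectral gap.

## 1. INTRODUCTION

Strong mixing is useful because it passes to every measurable function of a process. One mixing estimate yields limit theorems for indicators, quantizers and decision errors alike. Heunis [15] used mixing of the data to prove an almost sure invariance principle for the decreasing-gain version of Eq. (1). Kouritzin [19] showed that it suffices for the data themselves to satisfy an invariance principle (see also Berger [2]). He motivated this with a stable filter whose two-valued input produces data that are not strongly mixing. He also observed that data are often derived from filter outputs or from parameter estimates. This raises a basic question: can the estimates produced from discrete data ever be strongly mixing?

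The familiar evidence suggests that they cannot. The Bernoulli autoregressions of Andrews [1] are scalar cases of Eq. (1) that do not mix. The positive results for random-coefficient recursions (Feigin and Tweedie [11], Pham [24]) rest on irreducibility, and the recent criterion of Heinrichs [14] needs regularity that discrete innovations lack. With finitely valued data, $h_n$ has only finitely many possible values given $h_0$. If the stationary law has no atoms, the chain is therefore neither Harris recurrent nor absolutely regular. Accordingly, constant-gain algorithms are now usually studied through Wasserstein contraction or physical dependence (Dieuleveut *et al.* [10], Li *et al.* [21]). These methods require regularity of the observable.

We show that the failure of mixing is exceptional in dimension at least two when the gain is small. Theorem 1 gives a spectral gap, and hence exponential strong mixing, for smooth nonlinear algorithms with i.i.d. finitely valued data under monotonicity, nondegeneracy and bracket conditions. Theorem 2 settles the small-gain linear symmetric case with nondegenerate noise: the only obstruction is a common eigenvector, that is, a scalar recursion inside the algorithm. We know of no earlier proof of strong mixing for these algorithms with finitely valued data. A square-integrable stationary density is a by-product. A density alone does not imply mixing, since the fair Bernoulli autoregression with coefficient $1/2$ has a uniform stationary law.

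The proof compares two small quantities. First, there is a positive function that is stationary up to an arbitrarily high power of $\varepsilon$. Second, rapidly oscillating functions lose a fraction of their norm that is at least a fixed power of $\varepsilon$. The second effect therefore dominates.

Both steps have precedents. Approximate stationary densities are standard in numerical analysis (Debussche and Faou [8]). Deriving a spectral gap from the absence of an invariant measure on directions goes back to Furstenberg [12] and to proofs of relative property (T) (Burger [6]). The closest result we know is that of DeWitt and Dolgopyat [9], who obtain essential spectral gaps for volume-preserving random diffeomorphisms by microlocal methods. High-frequency gaps were used to produce stationary densities by Bourgain [3] and by Lindenstrauss and Varjú [22], and local spectral gaps were developed by Boutonnet *et al.* [4]. These three works use algebraic matrix entries or an assumed gap on the rotation group. Our negative result adapts the fact that amenable actions have almost invariant sets (Schmidt [26]).

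Section 2 gives notation, conditions and an example. The two theorems are stated in Section 3. The first is proved in Sections 3 and 4, and the second in Section 5. Section 6 has further examples.

## 2. NOTATION, CONDITIONS, AND EXAMPLE

Let $V_1,\dots,V_N$ be vector fields on $\mathbb R^d$. Let $\{i_k\}$ be i.i.d. with $\mathbb P(i_k=i)=p_i>0$ for $i=1,\dots,N$. We consider

$$h_{k+1}=F_{i_k}(h_k),\qquad F_i\triangleq \mathrm{id}+\varepsilon V_i . \tag{2.1}$$

Equation (1) is the case $V_i(h)=b_i-A_ih$. From now on, subscripts on $A$ and $b$ label their possible values. We use the following notation.

- $B_R$ is the open ball of radius $R$ about $0$, $S$ is the unit sphere, and $\langle y\rangle=(1+|y|^2)^{1/2}$.
- $\|g\|_B^2=\int_B|g|^2dy$ for a ball $B$, and $\|g\|_\phi^2=\int|g|^2\phi\,dy$ for a weight $\phi$.
- $J_\gamma=|\det D\gamma|$ for a diffeomorphism $\gamma$.
- $[W,W']=(DW)W'-(DW')W$. The Lie algebra generated by the $V_i$ is $\mathfrak g$. Its derived algebra $\mathfrak g'$ is the span of the iterated brackets of length at least two.
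- $c$ and $C$ are positive constants independent of $\varepsilon$, which may change from line to line.

Our conditions are as follows.

**(C1).** Each $V_i$ is $C^\infty$, and its derivatives of every positive order are bounded. For some $\lambda>0$, the mean field $\bar V=\sum p_iV_i$ satisfies

$$(\bar V(x)-\bar V(x'))\cdot(x-x')\le-\lambda|x-x'|^2\qquad\text{for all }x,x'.$$

We write $h_*$ for the unique zero of $\bar V$.

**(C2).** The vectors $z_i\triangleq V_i(h_*)$ span $\mathbb R^d$. Equivalently, $\Sigma\triangleq\sum p_iz_iz_i^T$ is nonsingular.

**(C3).** Let $\mathfrak k\triangleq\{DW(h_*):W\in\mathfrak g',\ W(h_*)=0\}$. No probability measure on $S$ is invariant under all the maps

$$\theta\mapsto e^{Z^T}\theta/|e^{Z^T}\theta|,\qquad Z\in\mathfrak k .$$

The space $\mathfrak k$ is finite-dimensional. We may therefore fix $\kappa\ge2$ such that linear combinations of brackets of lengths $2,\dots,\kappa$ already produce all of $\mathfrak k$. Lemma 4 gives a simple test for (C3).

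**Remark 1.** Under (C1) and for small $\varepsilon$, each $F_i$ is a diffeomorphism of $\mathbb R^d$, and

$$\sum_ip_i|F_i(x)-F_i(x')|^2\le(1-\lambda\varepsilon)|x-x'|^2 .$$

Contraction in the quadratic Wasserstein distance gives a stationary law $\nu$. The Markov operator $Pg=\sum p_i\,g\circ F_i$ satisfies

$$\mathrm{Lip}(P^ng)\le(1-\lambda\varepsilon)^{n/2}\,\mathrm{Lip}(g). \tag{2.2}$$

Hence $P^ng\to\nu(g)$ pointwise for bounded Lipschitz $g$, and $\nu$ is unique.

We always take $\{h_k\}$ to be stationary. By the Markov property (Bradley [5, Eq. (3.2)]), its strong mixing coefficients are

$$\alpha(n)=\sup_{E,E'}|\mathbb P(h_0\in E,\,h_n\in E')-\nu(E)\nu(E')|\le\tfrac14 .$$

We say that $g$ *satisfies the invariance principle* if, on a suitable probability space, Eq. (2) holds almost surely as $t\to\infty$ for some $\eta>0$ and some possibly degenerate Brownian motion $X$.

**Example 1.** Consider the least mean squares algorithm

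$$h_{k+1}=h_k+\varepsilon x_k(y_k-x_k\cdot h_k),\qquad y_k=x_k\cdot h_*+\rho_k,$$

where $\rho_k$ and the coordinates of $x_k$ are all independent fair signs. Conditions (C1) and (C2) hold.

A vector $e$ is a common eigenvector of the matrices $xx^T$ exactly when each $x\in\{\pm1\}^d$ is parallel or orthogonal to $e$. Such a vector exists for $d=1$, and $e=(1,1)$ works for $d=2$. For $d\ge3$ there is none. Indeed, $e$ would be parallel to some $x$, and changing one sign of $x$ gives a vector neither parallel nor orthogonal to it.

By Theorem 2, for all small gains, $\alpha(n)\equiv\frac14$ when $d\le2$, whereas $\alpha(n)$ decays exponentially when $d\ge3$.

## 3. STRONG MIXING AND INVARIANCE PRINCIPLES FOR $\{h_k\}$

**Theorem 1.** Suppose that (C1)–(C3) hold. There are $q\ge d+1$ and $\varepsilon_0>0$ such that the following statements hold for every $0<\varepsilon<\varepsilon_0$, with $w(x)=\langle x\rangle^{-2q}$, $r=1-\varepsilon^{2\kappa+3}$ and some $C_\varepsilon<\infty$.

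(a) The law $\nu$ has a density in $L^2(w^{-1}dx)$.

(b) $\|P^ng-\nu(g)\|_w\le C_\varepsilon r^n\|g\|_w$ for all $n\ge0$ and $g\in L^2(w\,dx)$.

(c) $\alpha(n)\le C_\varepsilon r^n$ for all $n\ge1$.

(d) Every bounded Borel function with values in a Euclidean space satisfies the invariance principle.

**Theorem 2.** Let $V_i(h)=b_i-A_ih$, where the $A_i$ are symmetric and $\sum p_iA_i$ is positive definite. Suppose that (C2) holds. There is an $\varepsilon_0>0$ such that, for every $0<\varepsilon<\varepsilon_0$, the following are equivalent.

(i) $A_1,\dots,A_N$ have no common eigenvector.

(ii) $\{h_k\}$ is strongly mixing.

(iii) $\alpha(n)\to0$ exponentially fast.

(iv) Every bounded real Borel function satisfies the invariance principle.

If (i) fails, then $\alpha(n)=\frac14$ for all $n$. In that case, for each $a<1$ there is a bounded Borel $g$ such that the sequence $n^{-a}\sum_{k=1}^n(g(h_k)-\nu(g))$ is not tight.

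**Remark 2.** The restriction to small gains cannot be removed (Example 4). Our compactness arguments give no explicit values for $\varepsilon_0$ or $C_\varepsilon$. We do not claim that the exponent $2\kappa+3$ is sharp, or that (C3) is necessary outside the setting of Theorem 2.

**Remark 3.** By Theorem 1(d), data formed from arbitrary bounded Borel functions of the estimates $h_k$ satisfy the Brownian approximation hypothesis of Kouritzin [19]. No continuity of these functions is needed.

### 3.1. Proof of Theorem 1

For the rest of this section and in Section 4, translate so that $h_*=0$, put $s=\sqrt\varepsilon$, and use the coordinate $y=h/s$. The maps $F_i$ become

$$f_i(y)=y+sV_i(sy).$$

We now write

$$Pg=\sum_ip_i\,g\circ f_i,\qquad Lu=\sum_ip_i\,(u\circ f_i^{-1})J_{f_i^{-1}},$$

so that $\int (Pg)u\,dy=\int g\,Lu\,dy$. Equation (2.2) still holds. The change of coordinates alters $w$ only by factors bounded above and below in terms of $\varepsilon$. It therefore suffices to prove the theorem with $w(y)=\langle y\rangle^{-2q}$.

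*Proof.* We use Lemma 2 and Proposition 1, both proved below.

*Step 1: an energy inequality.* Take the weight $\phi$ of Lemma 2 with $M=4\kappa+2$, and put $\delta=s^{4\kappa+4}$. Let $\mathcal H$ be the complex space $L^2(\phi\,dy)$. For fixed $s$, its norm is equivalent to $\|\cdot\|_w$. Define

$$\mathcal E(g)=\sum_ip_i\|g\circ f_i-Pg\|_\phi^2 .$$

The variance identity and Lemma 2 give

$$\|Pg\|_\phi^2+\mathcal E(g)=\int|g|^2L\phi\,dy\le(1-c\delta)\|g\|_\phi^2+C\delta\|g\|_{B_R}^2 . \tag{3.1}$$

In particular, $P$ is bounded on $\mathcal H$.

*Step 2: the essential spectrum.* Let $m$ be the integer in Proposition 1. Let $g^{(n)}$ be unit vectors converging weakly to zero in $\mathcal H$. Put $g_l^{(n)}=P^{m+l}g^{(n)}$ for $|l|\le m$, and

$$D_n=\max_{i}\ \max_{-m\le l<m}\|g_l^{(n)}\circ f_i-g_{l+1}^{(n)}\|_{\phi_0},$$

where $\phi_0$ is the Gaussian density of Section 3.2. Sum Eq. (3.1) over $g=g_l^{(n)}$, $-m\le l<m$. Since $\phi\ge\phi_0/2$, we obtain

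$$\|P^{2m}g^{(n)}\|_\phi^2+\tfrac12(\min_ip_i)D_n^2\le1-c\delta+C\delta\max_l\|g_l^{(n)}\|_{B_R}^2 . \tag{3.2}$$

The right-hand side is bounded in $n$. Pass to a subsequence along which the first term tends to its upper limit and $D_n\to D<\infty$. The sequence $g_0^{(n)}$ is weakly null in $L^2$ of every ball. By Proposition 1, the upper limit of the last term in Eq. (3.2) is at most

$$C\delta s^{-4\kappa-2}D^2=Cs^2D^2 .$$

For small $s$, the left-hand side absorbs this term. Thus every weakly null sequence of unit vectors satisfies

$$\limsup_n\|P^{2m}g^{(n)}\|_\phi^2\le1-c\delta . \tag{3.3}$$

Let $\Pi_n$ be finite-rank orthogonal projections increasing to the identity. Any sequence of unit vectors $g^{(n)}\in\ker\Pi_n$ is weakly null. Hence Eq. (3.3) gives $\lim_n\|P^{2m}(I-\Pi_n)\|^2\le1-c\delta$. The essential spectral radius of $P$ is therefore at most $(1-c\delta)^{1/(4m)}$. Since $\delta=\varepsilon^{2\kappa+2}$, for small $\varepsilon$ we have

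$$r>\max\{(1-c\delta)^{1/(4m)},\ (1-\lambda\varepsilon)^{1/2}\}. \tag{3.4}$$

*Step 3: the isolated eigenvalues.* Under the pairing $\int gu\,dy$, the dual of $\mathcal H$ is $L^2(w^{-1}dy)$, and the adjoint of $P$ is $L$. Since $q\ge d+1$, Cauchy–Schwarz gives $\int\langle y\rangle|u|\,dy<\infty$ for every $u$ in this dual.

By Eq. (3.4), the spectrum of $L$ in $\{|\zeta|\ge r\}$ consists of finitely many eigenvalues of finite algebraic multiplicity. It contains $1$, because $1\in\mathcal H$ and $P1=1$. Let $\mathcal U$ be the corresponding spectral subspace of $L$.

The subspace $\{u\in\mathcal U:\int u\,dy=0\}$ is invariant under $L$. If it were nonzero, it would contain an eigenvector $u$ with eigenvalue $\zeta$, where $|\zeta|\ge r$. For bounded Lipschitz $g$, Eq. (2.2) would give

$$|\zeta|^n\Big|\int gu\,dy\Big|=\Big|\int(P^ng-P^ng(0))u\,dy\Big|\le(1-\lambda\varepsilon)^{n/2}\mathrm{Lip}(g)\int|y||u|\,dy .$$

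By Eq. (3.4), $\int gu\,dy=0$ for all such $g$. Thus $u=0$, a contradiction.

It follows that $\mathcal U$ is spanned by one function $u_*$, with $Lu_*=u_*$ and $\int u_*dy=1$. For bounded Lipschitz $g$,

$$\int gu_*\,dy=\int(P^ng)u_*\,dy\longrightarrow\nu(g).$$

So $u_*$ is the density of $\nu$, which proves (a). The spectral projection of $P$ at $1$ is $g\mapsto\nu(g)$, and the rest of the spectrum lies in $\{|\zeta|<r\}$. This proves (b).

*Step 4: mixing and the invariance principle.* For Borel sets $E,E'$,

$$|\mathbb P(h_0/s\in E,\,h_n/s\in E')-\nu(E)\nu(E')|\le\|u_*\|_{1/w}\,\|P^n1_{E'}-\nu(E')\|_w .$$

Thus (c) follows from (b). Kuelbs and Philipp [20, Thm. 4] prove the invariance principle for stationary random vectors with a moment of order greater than two and a sufficiently fast polynomial strong mixing rate. Bounded, exponentially mixing vectors satisfy these hypotheses, so (d) follows. □

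### 3.2. Technical Bounds for the Weight

Let $\Lambda=\max_i\sup_x\|DV_i(x)\|$. Fix $q\ge d+1$ with $2q\lambda\ge d\Lambda+3$.

**Lemma 1.** Under (C1), there is an $R\ge1$ such that, for all small $s$,

$$Lw\le(1-s^2)w+Cs^21_{B_R}.$$

*Proof.* Put $\Delta_i=f_i^{-1}(y)-y=-sV_i(sf_i^{-1}(y))$. The fields are Lipschitz, so

$$|\Delta_i|\le C(s+s^2|y|),\qquad|\Delta_i+sV_i(sy)|\le Cs^3\langle y\rangle .$$

We have $\nabla w=-2q\langle y\rangle^{-2}w\,y$. For small $s$, the bound $\|D^2w\|\le C\langle y\rangle^{-2}w(y)$ holds on the segment from $y$ to $y+\Delta_i$. Also, $sy\cdot\bar V(sy)\le-\lambda s^2|y|^2$ by (C1). Taylor's formula now gives

$$\sum_ip_iw(y+\Delta_i)\le w(y)\big(1-2q\lambda s^2+Cs^2\langle y\rangle^{-2}+Cs^3\big).$$

Since $J_{f_i^{-1}}\le(1-\Lambda s^2)^{-d}$, our choice of $q$ yields

$$Lw\le w\big(1-3s^2+Cs^2\langle y\rangle^{-2}+Cs^3\big).$$

Take $R^2\ge C$ and $s\le1/C$. □

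Put $A_*=-D\bar V(0)$. By (C1), its eigenvalues have positive real parts. By (C2), the solution $\Gamma$ of

$$A_*\Gamma+\Gamma A_*^T=\Sigma$$

is positive definite. Let $\phi_0$ be the centered Gaussian density with covariance $\Gamma$.

**Lemma 2.** Suppose that (C1) and (C2) hold, and fix an integer $M\ge1$. For all small $s$ there is a function $\phi$ such that

$$\tfrac12(\phi_0+s^Mw)\le\phi\le Cw,\qquad L\phi\le(1-cs^{M+2})\phi+Cs^{M+2}1_{B_R}.$$

Here $R$ is as in Lemma 1, and $c,C$ may depend on $M$.

*Proof.* We first expand $L$ in powers of $s$. The point $x=f_i^{-1}(y)$ solves $x+sV_i(sx)=y$. It is smooth in $(s,y)$ for small $|s|$, and $\langle x\rangle$ is uniformly comparable to $\langle y\rangle$.

Differentiate this equation repeatedly, using (C1) and $\|(I+s^2DV_i)^{-1}\|\le2$. Every derivative of $x$ in $(s,y)$ then grows at most polynomially in $y$, uniformly in $s$. At $s=0$, these derivatives are polynomials in $y$. Hence, for each Schwartz function $u$ and each integer $J\geq0$, Taylor's formula gives

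$$Lu=\sum_{j=0}^Js^jL_ju+O(s^{J+1}w) \tag{3.5}$$

uniformly in $y$. The $L_j$ are differential operators with polynomial coefficients. Since $L$ preserves integrals, $\int L_ju\,dy=0$ for $j\ge1$.

For $g\in C_c^\infty$, the identity $\sum p_iz_i=0$ gives

$$Pg=g+s^2\big(\tfrac12\mathrm{tr}(\Sigma D^2g)-A_*y\cdot\nabla g\big)+O(s^3).$$

By duality, $L_0=I$, $L_1=0$ and $L_2u=\frac12\mathrm{tr}(\Sigma D^2u)+\mathrm{div}(uA_*y)$. For a polynomial $Q$, we compute

$$L_2(Q\phi_0)=\big(\tfrac12\mathrm{tr}(\Sigma D^2Q)-\tilde Ay\cdot\nabla Q\big)\phi_0,\qquad\tilde A=\Gamma A_*^T\Gamma^{-1}.$$

The map $Q\mapsto\tilde Ay\cdot\nabla Q$ is bijective on the homogeneous polynomials of each positive degree. Indeed, an element of its kernel is constant along the curves $e^{-t\tilde A}y$, which tend to zero.

Descending induction on the degree therefore solves $L_2(Q\phi_0)=(Q'+c_0)\phi_0$ for any given polynomial $Q'$, with some polynomial $Q$ and constant $c_0$. If $\int Q'\phi_0\,dy=0$, integration shows that $c_0=0$.

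Starting from $u_0=\phi_0$, we can thus choose polynomial multiples $u_1,\dots,u_M$ of $\phi_0$ with

$$L_2u_j=-\sum_{l<j}L_{j+2-l}u_l .$$

By Eq. (3.5), the function $U=\sum_{j=0}^Ms^ju_j$ satisfies

$$|LU-U|\le Cs^{M+3}w . \tag{3.6}$$

Set $\phi=U+s^Mw$. Clearly $\phi\le Cw$. For some integer $b\ge1$ and constant $C_1$,

$$|U-\phi_0|\le C_1s\langle y\rangle^b\phi_0 .$$

Where $C_1s\langle y\rangle^b\le\frac12$, this is at most $\phi_0/2$. Elsewhere $\langle y\rangle^{-b}<2C_1s$, and Gaussian decay bounds it by $Cs\langle y\rangle^{-bM}w\le Cs^{M+1}w$. This proves the lower bound on $\phi$ for small $s$.

Finally, Eq. (3.6) and Lemma 1 give

$$L\phi-\phi\le-\tfrac12s^{M+2}w+Cs^{M+2}1_{B_R}$$

for small $s$. The bound $\phi\le Cw$ completes the proof. □

## 4. A LOCAL SPECTRAL GAP AT HIGH FREQUENCIES

The next proposition says that oscillating functions cannot be transported in nearly the same way by all the maps $f_i$. Its exponent does not depend on the integer $M$ of Lemma 2.

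**Proposition 1.** Under (C1)–(C3), there is an integer $m\ge1$ with the following property. Fix $R\ge1$, and let $s$ be sufficiently small in terms of $R$. Let $g_l^{(n)}\in L^2_{\rm loc}$ for $|l|\le m$ and $n\ge1$, and suppose that $g_0^{(n)}\to0$ weakly in $L^2$ of every ball. Then

$$\limsup_n\max_{|l|\le m}\|g_l^{(n)}\|_{B_R}\le s^{-2\kappa-1}\limsup_nD_n, \tag{4.1}$$

where $D_n=\max_i\max_{-m\le l<m}\|g_l^{(n)}\circ f_i-g_{l+1}^{(n)}\|_{\phi_0}$.

We need two tools. A *word* is a composition $a_1\circ\dots\circ a_J$ of letters $a_j\in\{f_i^{\pm1}:1\le i\le N\}$. For $0\le j\le J$, its *height* $l_j$ is the sum of the exponents of its first $j$ letters, and its *tail* is $\tau_j=a_{j+1}\circ\dots\circ a_J$.

**Lemma 3.** Under (C1) and (C2), there is an integer $m\ge1$ with the following property. Let $\gamma$ be a translation, or a map $y\mapsto e^Zy$ with $Z\in\mathfrak k$. For small $s$, there are words $\gamma_s$ such that:

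(a) $\gamma_s\to\gamma$ in $C^1$ on bounded sets as $s\to0$;

(b) $\gamma_s$ has $O(s^{-2\kappa})$ letters, its heights lie in $[-m,m]$, and its last height is zero;

(c) on each ball, its tails are bounded and their Jacobians are bounded away from zero, uniformly in $j$ and in small $s$.

The second tool is the microlocal defect measure of Gérard [13, Thm. 1] and Tartar [27]. Call $T$ a *test operator* if it is a classical pseudodifferential operator of order zero with compactly supported kernel. Test operators are bounded on $L^2$. Every $a\in C_c^\infty(\mathbb R^d\times S)$ is the principal symbol of one. Part (ii) below is the usual change of variables [16, Thm. 18.1.17].

**Theorem 3** ([13, 16, 27]).

(i) Suppose that $g^{(n)}\to0$ weakly in $L^2$ of every ball. There are a subsequence and a nonnegative Radon measure $\mu$ on $\mathbb R^d\times S$ such that

$$(Tg^{(n)},g^{(n)})_{L^2}\to\int a\,d\mu$$

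for every test operator $T$ with principal symbol $a$. In particular, $|g^{(n)}|^2dy$ converges vaguely to the first marginal of $\mu$.

(ii) For a smooth diffeomorphism $\gamma$ of $\mathbb R^d$, put

$$\tilde\gamma(y,\theta)=\Big(\gamma(y),\frac{D\gamma(y)^{-T}\theta}{|D\gamma(y)^{-T}\theta|}\Big).$$

Then $(T(g\circ\gamma),g\circ\gamma)=(T^\gamma g,g)$, where $T^\gamma$ is a test operator with principal symbol $(a/J_\gamma)\circ\tilde\gamma^{-1}$.

*Proof of Proposition 1.* Take $m$ from Lemma 3, and omit the index $n$ for the moment. For any word with heights in $[-m,m]$,

$$g_0\circ a_1\circ\dots\circ a_J-g_{l_J}=\sum_{j=1}^J(g_{l_{j-1}}\circ a_j-g_{l_j})\circ\tau_j . \tag{4.2}$$

If $a_j=f_i$, the $j$th term has the form $(g_l\circ f_i-g_{l+1})\circ\tau_j$. If $a_j=f_i^{-1}$, it has the form $-(g_l\circ f_i-g_{l+1})\circ\tau_{j-1}$.

The density $\phi_0$ is bounded below on bounded sets. A change of variables in each term therefore shows that the words of Lemma 3 satisfy

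$$\|g_0^{(n)}\circ\gamma_s-g_0^{(n)}\|_B\le C_{B,\gamma}\,s^{-2\kappa}D_n \tag{4.3}$$

for each ball $B$ and all small $s$. Applying Eq. (4.2) to the words $f_1^l$, $|l|\le m$, gives in the same way

$$\max_l\|g_l^{(n)}\|_{B_R}\le2\|g_0^{(n)}\|_{B_{R+1}}+C_RD_n . \tag{4.4}$$

Suppose that Eq. (4.1) fails along a sequence of values $s\to0$. For each such $s$, its right-hand side is finite, and so is its left-hand side by Eq. (4.4). Passing to a subsequence in $n$ and normalizing, we may assume that

$$\lim_n\max_l\|g_l^{(n)}\|_{B_R}=1,\qquad\limsup_nD_n\le s^{2\kappa+1}. \tag{4.5}$$

We may also assume that $g_0^{(n)}$ has a defect measure $\mu_s$ as in Theorem 3(i).

*The measures $\mu_s$ have a nonzero limit point.* Given $y_0$, apply Lemma 3 to translation by $-y_0$. For small $s$, the word $\gamma_s$ maps the ball $B$ of radius $\frac12$ about $y_0$ into $B_R$, with Jacobian close to one. Equations (4.3) and (4.5) give $\limsup_n\|g_0^{(n)}\|_B\le3$ for small $s$. By a finite covering,

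$$\limsup_{s\to0}\limsup_n\|g_0^{(n)}\|_B<\infty\qquad\text{for every ball }B. \tag{4.6}$$

Hence a subsequence of the $\mu_s$ converges vaguely to a Radon measure $\mu$. By Eqs. (4.4) and (4.5), $\mu_s(\bar B_{R+1}\times S)\ge\frac19$ for small $s$. Therefore $\mu\ne0$.

*The measure $\mu$ is invariant.* Fix $\gamma$ as in Lemma 3 and a test operator $T$ with principal symbol $a$. Equations (4.3), (4.5) and (4.6) give

$$\limsup_n\big|(T(g_0^{(n)}\circ\gamma_s),g_0^{(n)}\circ\gamma_s)-(Tg_0^{(n)},g_0^{(n)})\big|\le C_{T,\gamma}\,s .$$

Apply Theorem 3 with $s$ fixed. It yields

$$\Big|\int(a/J_{\gamma_s})\circ\tilde\gamma_s^{-1}\,d\mu_s-\int a\,d\mu_s\Big|\le C_{T,\gamma}\,s .$$

The diffeomorphisms $\gamma_s$ converge in $C^1$ on bounded sets to the invertible affine map $\gamma$, so their inverses converge to $\gamma^{-1}$ in the same sense. The first integrand thus converges uniformly, with supports in a fixed compact set. Letting $s\to0$ gives

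$$\int(a/J_\gamma)\circ\tilde\gamma^{-1}\,d\mu=\int a\,d\mu . \tag{4.7}$$

Taking $\gamma$ to be an arbitrary translation shows that $\mu=dy\otimes\sigma$, for a finite nonzero measure $\sigma$ on $S$. Now take $\gamma=e^Z$ with $Z\in\mathfrak k$. The change of variables in $y$ cancels $J_\gamma$, and Eq. (4.7) becomes

$$\iint a\big(y,e^{Z^T}\theta/|e^{Z^T}\theta|\big)\,dy\,\sigma(d\theta)=\iint a(y,\theta)\,dy\,\sigma(d\theta).$$

Thus $\sigma/\sigma(S)$ is invariant under all the maps in (C3), a contradiction. □

*Proof of Lemma 3.* We begin in the original coordinates, with letters $F_i^{\pm1}$. A fixed word is jointly smooth in $(\varepsilon,x)$, so its Taylor expansion in $\varepsilon$ holds in $C^2$ on bounded sets.

Suppose that two fixed words satisfy

$$G=\mathrm{id}+\varepsilon^jW+O(\varepsilon^{j+1}),\qquad G'=\mathrm{id}+\varepsilon^{j'}W'+O(\varepsilon^{j'+1}),$$

with $j,j'\ge1$. Writing $G=\mathrm{id}+u$ and $G'=\mathrm{id}+u'$, we have

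$$G\circ G'-G'\circ G=(u\circ G'-u)-(u'\circ G-u')=\varepsilon^{j+j'}[W,W']+O(\varepsilon^{j+j'+1}).$$

Composing with $(G'\circ G)^{-1}$ gives

$$G\circ G'\circ G^{-1}\circ G'^{-1}=\mathrm{id}+\varepsilon^{j+j'}[W,W']+O(\varepsilon^{j+j'+1}).$$

List the iterated brackets of lengths $2,\dots,\kappa$, together with their negatives, as $W_1,\dots,W_b$. Let $j_t$ be the length of $W_t$. By induction, there are fixed words $G_t$ with last height zero such that

$$G_t=\mathrm{id}+\varepsilon^{j_t}W_t+O(\varepsilon^{j_t+1}).$$

Let $m$ be the largest number of letters in these words. Every concatenation of them has heights in $[-m,m]$ and last height zero.

We also use the following estimate. If $\sum_j\|E_j\|_{C^2(B_2)}=O(\varepsilon)$, then, uniformly in the number of factors,

$$(\mathrm{id}+E_1)\circ\dots\circ(\mathrm{id}+E_J)=\mathrm{id}+\sum_jE_j+O(\varepsilon^2)\quad\text{in }C^1(B_1). \tag{4.8}$$

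Indeed, a point of $B_1$ moves by $O(\varepsilon)$ in total. Evaluating $E_j$ and $DE_j$ at the starting point therefore costs $O(\varepsilon)\|E_j\|_{C^2(B_2)}$. In the chain rule, the products of two or more factors $DE_j$ sum to $O(\varepsilon^2)$.

*Linear maps.* Given $Z\in\mathfrak k$, choose $W=\sum_tc_tW_t$ with $c_t\ge0$, $W(0)=0$ and $DW(0)=Z$. Define

$$H=G_1^{n_1}\circ\dots\circ G_b^{n_b},\qquad n_t=\lfloor c_t\varepsilon^{1-j_t}\rfloor .$$

This word has $O(\varepsilon^{1-\kappa})$ letters. The rounding errors contribute $O(\varepsilon^2)$ because $j_t\ge2$. So Eq. (4.8) gives

$$H=\mathrm{id}+\varepsilon W+O(\varepsilon^2)\quad\text{in }C^1(B_1).$$

It also shows that every tail of $H$ is $\mathrm{id}+O(\varepsilon)$ in $C^1(B_1)$, since an incomplete factor $G_t$ has at most $m$ letters.

The same word in the letters $f_i^{\pm1}$ is $H_s(y)=H(sy)/s$. Because $W(0)=0$,

$$H_s(y)=y+s^2Zy+O(s^3)$$

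in $C^1$ on bounded sets. The tails of $H_s$ are $\mathrm{id}+O(s)$ in the same sense.

The discrete Gronwall inequality and the chain rule give $H_s^j=e^{js^2Z}+O(s)$ in $C^1$ on bounded sets, uniformly for $0\le j\le s^{-2}$. Set $\gamma_s=H_s^{\lfloor s^{-2}\rfloor}$. It satisfies (a) and (b). Each of its tails is a tail of $H_s$ composed with some $H_s^j$, which gives (c).

*Translations.* In $C^1$ on bounded sets,

$$f_j\circ f_i^{-1}(y)=y+s(z_j-z_i)+O(s^2).$$

Its $\lfloor t/s\rfloor$th power therefore converges to translation by $t(z_j-z_i)$, uniformly for bounded $t\ge0$. By (C2) and $\sum p_iz_i=0$, every vector is a nonnegative combination of these differences. Concatenating the corresponding powers gives words with $O(1/s)$ letters that satisfy (a)–(c). □

## 5. THE LINEAR ALGORITHM

We use two standard facts about real Lie algebras.

- A matrix Lie algebra $\mathfrak h$ closed under transposition is the direct sum of its center and the semisimple ideal $\mathfrak h'=[\mathfrak h,\mathfrak h]$ (Knapp [18, Chap. I]).
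- Let $\chi$ be a linear map from a semisimple Lie algebra into a finite-dimensional module, with $\chi([Z,Z'])=Z\chi(Z')-Z'\chi(Z)$. Then $\chi(Z)=Zx_0$ for some fixed $x_0$. This is Whitehead's first lemma (Jacobson [17, Chap. III]).

**Lemma 4.** Assume (C1). Let $\mathcal A$ be a set of symmetric matrices with no common eigenvector. Suppose that each member of $\mathcal A$ equals $DW(h_*)$ for some $W\in\mathfrak g$ with $W(h_*)=0$. Then (C3) holds.

*Proof.* The Lie algebra $\mathfrak h$ generated by $\mathcal A$ is closed under transposition. If two fields vanish at $h_*$, so does their bracket, and its derivative there is the commutator of their derivatives. Hence $\mathfrak h'\subset\mathfrak k$.

Suppose that $\sigma$ is an invariant probability measure as in (C3). For symmetric $Z\in\mathfrak h'$, put $\theta_t=e^{tZ}\theta/|e^{tZ}\theta|$. Then

$$0=\frac d{dt}\Big|_{t=0}\int Z\theta_t\cdot\theta_t\,\sigma(d\theta)=2\int\big(|Z\theta|^2-(Z\theta\cdot\theta)^2\big)\,\sigma(d\theta).$$

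The integrand is continuous and nonnegative, and it vanishes only at eigenvectors of $Z$. Any point in the support of $\sigma$ therefore lies in a joint eigenspace $E$ of all the symmetric elements of $\mathfrak h'$.

Write each $A\in\mathcal A$ as the sum of a central element and an element of $\mathfrak h'$. Both parts are symmetric, since transposition preserves the two summands. The central parts commute with each other and preserve $E$, so they have a common eigenvector in $E$. This is a common eigenvector of $\mathcal A$, a contradiction. □

*Proof of Theorem 2.* Condition (C1) holds. Translate so that $h_*=0$. Then $V_i(h)=z_i-A_ih$ and $A_*=\sum p_iA_i$.

*Suppose that (i) holds.* By Theorem 1, it suffices to verify (C3). Let $\mathfrak h$ be the Lie algebra generated by the $A_i$. The common kernel of $\mathfrak h'$ is invariant under the $A_i$, and they commute on it. By (i), this kernel is zero.

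Let $\mathcal T\subset\mathbb R^d$ be the space of constant fields in $\mathfrak g$. It is invariant under $\mathfrak h$, and so is $\mathcal T^\perp$. We claim that $\mathcal T=\mathbb R^d$.

For each $Z\in\mathfrak h$, the algebra $\mathfrak g$ contains a field $h\mapsto Zh+v$, with $v$ unique modulo $\mathcal T$. Let $\chi(Z)$ be the projection of $v$ onto $\mathcal T^\perp$. The bracket formula gives

$$\chi([Z,Z'])=Z\chi(Z')-Z'\chi(Z). \tag{5.1}$$

By Whitehead's lemma, there is an $x_0\in\mathcal T^\perp$ such that $\chi_1(Z)=\chi(Z)-Zx_0$ vanishes on $\mathfrak h'$. The map $\chi_1$ also satisfies Eq. (5.1). Taking $Z\in\mathfrak h'$ there gives $Z\chi_1(Z')=0$ for every $Z'\in\mathfrak h$. The common kernel of $\mathfrak h'$ is zero, so $\chi_1=0$.

Thus the projection of $z_i$ onto $\mathcal T^\perp$ is $-A_ix_0$. Averaging over $i$ gives $A_*x_0=0$, so $x_0=0$. Hence every $z_i$ lies in $\mathcal T$, and (C2) proves the claim.

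The fields $z_i-V_i(h)=A_ih$ therefore belong to $\mathfrak g$, and Lemma 4 gives (C3). So (ii)–(iv) hold for all small $\varepsilon$.

*Suppose that (i) fails.* Let $e\ne0$ satisfy $A_ie=a_ie$ for all $i$. The stationary process $\xi_k=e\cdot h_k$ obeys

$$\xi_{k+1}=\psi_{i_k}(\xi_k),\qquad\psi_i(x)=(1-\varepsilon a_i)x+\varepsilon\,e\cdot z_i .$$

For small $\varepsilon$, these maps are invertible. Let $\nu_e$ be the law of $\xi_0$.

This law has no atoms. Otherwise, stationarity would force each $\psi_i^{-1}$ to permute the finite set of atoms of maximal mass. The barycenter $x_0$ of that set would satisfy $a_ix_0=e\cdot z_i$ for all $i$. Averaging gives $x_0=0$, and then $e\cdot z_i=0$ for all $i$, contrary to (C2).

The $\psi_i$ generate a countable solvable group, which is therefore amenable. A convex combination of all the images of $\nu_e$ under this group, with positive weights, is quasi-invariant and dominates $\nu_e$.

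We use the theorem of Ornstein and Weiss [23] and Connes *et al.* [7]. It states that, outside a null set, the orbit relation of a nonsingular action of a countable amenable group is an increasing union of Borel equivalence relations $\mathcal R_l$ with finite classes.

Let $\pi_l(x)$ be the least element of the $\mathcal R_l$-class of $x$. This Borel map is finite-to-one, so $\pi_l(\xi_0)$ has no atoms. We can therefore choose a set $E_l=\{\pi_l\le t_l\}$ with $\nu_e(E_l)=\frac12$. The points $\xi_0,\dots,\xi_n$ lie in one orbit, so for each fixed $n$,

$$\mathbb P\big(1_{E_l}(\xi_0)=\dots=1_{E_l}(\xi_n)\big)\to1\qquad\text{as }l\to\infty. \tag{5.2}$$

It follows that $\alpha(n)=\frac14$. Thus (ii) and (iii) fail.

Finally, fix $a<1$ and put

$$T_ng=n^{-a}\sum_{k=1}^n(g(h_k)-\nu(g)).$$

These are continuous linear maps from the bounded Borel functions, with the supremum norm, into the random variables, with convergence in probability. If $\{T_ng\}$ were tight for every $g$, the Banach–Steinhaus theorem [25, Thm. 2.6] would make the $T_n$ equicontinuous.

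By Eq. (5.2), choose $l(n)$ so that the probability there is at least $\frac12$. The functions $g_n(h)=n^{a-1}1_{E_{l(n)}}(e\cdot h)$ tend uniformly to zero. Yet $|T_ng_n|=\frac12$ with probability at least $\frac12$, which contradicts equicontinuity.

Hence $\{T_ng\}$ is not tight for some bounded Borel $g$. Taking $a=\frac34$ shows that (iv) fails. □

## 6. FURTHER EXAMPLES

**Example 2.** Consider stochastic gradient descent on a finite data set, sampled with replacement. Here $V_i=-\nabla\ell_i$. Assume (C1) and (C2), and put $H_i=D^2\ell_i(h_*)$. By Lemma 4, Theorem 1 applies whenever the matrices

$$\Big\{\sum_ic_iH_i:\ \sum_ic_i\nabla\ell_i(h_*)=0\Big\} \tag{6.1}$$

have no common eigenvector.

If $d\ge2$ and $N\ge d+2$, this condition is generic. The gradients satisfy two independent linear relations. These define a surjective linear map from $(H_1,\dots,H_N)$ to pairs of symmetric matrices. The pairs with a common eigenvector form a closed set of codimension at least $d-1$. Thus, for given gradients at $h_*$, Condition (C3) holds for all Hessians outside a closed Lebesgue-null set.

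**Example 3.** In regularized logistic regression,

$$\ell_i(h)=\log(1+e^{-y_ix_i\cdot h})+\tfrac\lambda2|h|^2,\qquad y_i=\pm1,$$

and (C1) holds. Suppose that the feature vectors occurring with both labels span $\mathbb R^d$. Suppose also that no nonzero vector is parallel or orthogonal to each of the $x_i$.

The two fields associated with a doubly labeled feature $x$ differ by the constant field $x$. Hence (C2) holds, and $\mathfrak g$ contains all constant fields. The fields $z_i-V_i$ vanish at $h_*$. Their derivatives there are $c_ix_ix_i^T+\lambda I$ with $c_i>0$, and these have no common eigenvector.

By Lemma 4 and Theorem 1, the stationary iterates are exponentially strongly mixing for every sufficiently small gain.

**Example 4.** Theorem 2 fails without a restriction on the gain. Let $d\ge2$. Choose distinct vectors $b_i$ whose affine hull is $\mathbb R^d$, and invertible symmetric matrices $H_i$ with no common eigenvector. Put $A_i=I-tH_i$. For small $t>0$, the hypotheses of Theorem 2 and its condition (i) hold, so the algorithm is strongly mixing at all small gains.

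At gain $\varepsilon=1$, however, $F_i(h)=tH_ih+b_i$. For small $t$, these injective contractions map a large closed ball onto disjoint subsets of itself. In the stationary regime, $h_n$ then determines $h_0$ for every $n$, and the process is not strongly mixing.
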